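# Proper Low Rank Approximation by General Tensor Networks, and a Conditional Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low rank approximation of a $q$-mode tensor by a tensor network on a prescribed connected graph $G$, which may contain cycles. Mahankali, Woodruff and Zhang showed how to come within a factor $1+\varepsilon$ of the best rank-$k$ network on $G$. Their output is a network on a different graph, a tree, and its size is exponential in the treewidth $t$ of $G$. We show that the change of graph can be avoided and that, under a cryptographic assumption, the exponential dependence cannot.

For graphs of bounded degree, we give a $(1+\varepsilon)$-approximation algorithm whose output is a network on $G$ itself, of rank $(qk/\varepsilon)^{O(t)}$. Conversely, assume that local pseudorandom generators with polynomial stretch exist. Then on certain grids of treewidth $t$, every polynomial time constant factor approximation needs output size $k^{\Omega(t)}$, in any efficiently decodable format. Under the same assumption, a class of connected bounded degree graphs admits polynomial rank in polynomial time exactly when its treewidth is bounded.

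We also prove an unconditional counterpart. On every connected bounded degree graph, and for large $k$, the rank needed to represent all tensors that obey the rank-$k$ area law is $k^{\Theta(t)}$. Our main tool is a theorem that routes a tree through $G$ with congestion linear in the carving width of $G$, independently of $q$.

## 1 Introduction

A tensor $A\in\mathbb R^{n\times\cdots\times n}$ with $q$ modes has $n^q$ entries, so computations with it usually pass through a compressed form. Tensor networks provide one such form for every graph on $q$ vertices. A path gives the Tensor Train format, a cycle gives the Tensor Ring format, and a grid gives projected entangled pair states (PEPS). The graph typically reflects the geometry of the application. On trees, singular value decompositions (SVDs) give provably good approximations [Gra10, Ose11]. Much less is known when the graph has cycles.

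Throughout, $G=(V,E)$ is a connected graph with $q\ge2$ vertices, maximum degree $\Delta$ and treewidth $t$. The modes of a tensor are indexed by $V$. For $X\subseteq V$, we write $\partial X$ for the set of edges with exactly one end in $X$. The matricization $M_X(A)$ has its rows indexed by the modes in $X$ and its columns by the other modes.

**Definition 1 (Tensor Network).** A network of rank $k$ on $G$ has a core $U_v$ at each vertex $v$. The core has one mode of dimension $n$, and one mode of dimension at most $k$ for each edge at $v$. The network represents the tensor
$$T(x)=\sum_{(i_e)_{e\in E}}\ \prod_{v\in V}U_v\big(x_v,(i_e)_{e\ni v}\big).$$
We denote the set of these tensors by $\mathcal N_G(k)$, and let $\mathrm{OPT}_k(A)=\inf_{T\in\mathcal N_G(k)}\|A-T\|_F$.

**Definition 2 (Area Law).** Let $\mathcal A_G(k)$ be the set of tensors $T$ with $\operatorname{rank}M_X(T)\le k^{|\partial X|}$ for every $X\subseteq V$.

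Contracting the two sides of a cut separately shows that $\mathcal N_G(k)\subseteq\mathcal A_G(k)$. We study the following bicriteria problem.

**Problem 1 (Proper Tensor Network Approximation).** Given $A$, $G$, $k$ and $\varepsilon\in(0,1]$, find the cores of a tensor $B\in\mathcal N_G(D)$ with $\|A-B\|_F\le(1+\varepsilon)\mathrm{OPT}_k(A)$, for as small a rank $D$ as possible.

Mahankali, Woodruff and Zhang [MWZ22] reach this error with a network on a binary tree, of rank $\widetilde O(q/\varepsilon)\cdot k^{O(\Delta t)}$. Their result raises two questions. Can the output be a network on the graph that was asked for? And is treewidth an obstacle for every algorithm, or only for algorithms that go through trees?

### 1.1 Our Contributions

A *carving* of $G$ is a tree whose leaves are the vertices of $G$ and whose other nodes have degree three. Its *width* is the largest value of $|\partial X|$, where $X$ is the set of leaves on one side of a tree edge. A carving of width $O(\Delta t)$ can be found in time $2^{O(t)}\mathrm{poly}(q)$ (Fact 1).

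**Theorem 1.** Given a carving of $G$ of width $w$, a deterministic algorithm outputs the cores of a tensor $B\in\mathcal N_G(D)$, with $D=(qk/\varepsilon)^{O(w)}$, such that
$$\|A-B\|_F\le(1+\varepsilon)\min_{T\in\mathcal A_G(k)}\|A-T\|_F\le(1+\varepsilon)\mathrm{OPT}_k(A).$$
Its running time is $\mathrm{poly}(\mathrm{nnz}(A),n)\cdot(qk/\varepsilon)^{O(\Delta w)}$, where $\mathrm{nnz}(A)$ counts the nonzero entries of $A$.

A randomized variant has the same error with probability $9/10$, rank $(qk/\varepsilon)^{O(w^2)}$, and running time $O(q\cdot\mathrm{nnz}(A))+n\cdot(qk/\varepsilon)^{O(\Delta w^2)}$.

Together with our lower bound, this classifies all classes of bounded degree graphs.

**Theorem 2 (Dichotomy).** Let $\mathcal G$ be a class of connected graphs of bounded degree.

1. If $\mathcal G$ has bounded treewidth, then Problem 1 can be solved on $\mathcal G$ in polynomial time with $D=\mathrm{poly}(q,k,1/\varepsilon)$.
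2. If $\mathcal G$ has unbounded treewidth and local pseudorandom generators exist (Assumption 1), then no randomized polynomial time algorithm solves it on $\mathcal G$ with $D=\mathrm{poly}(q,k,n,1/\varepsilon)$.

| Result | Output | Bound for bounded degree |
|---|---|---|
| [MWZ22] | network on a tree | rank $\widetilde O(q/\varepsilon)\cdot k^{O(t)}$ |
| Theorem 1 | network on $G$ | rank $(qk/\varepsilon)^{O(t)}$ |
| Theorem 5, under Assumption 1 | any efficiently decodable format | size $k^{\Omega(t)}$ on some grids |

*Table 1: Relative error approximation against the best rank-$k$ network on $G$.*

**Remark 1.** Our upper bounds count exact arithmetic operations and charge polynomial time for an SVD. Our lower bounds concern Turing machines. They allow an additional error of $\|A\|_F/4$, so they are not caused by limited precision.

#### 1.1.1 Bicriteria Algorithm for General Networks

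We first approximate $A$ on an auxiliary tree $\tau$ with vertex set $V$, whose edges need not belong to $G$. For an edge $e$ of $\tau$, let $c(e)$ be the number of edges of $G$ between the two components of $\tau-e$. The index on $e$ can be written as $c(e)$ digits, each with $O(qk/\varepsilon)$ values. We then send every digit along a walk in $G$.

The resulting rank is exponential in the number of walks that share an edge. Even $\log q$ walks on one edge would make the rank superpolynomial. The following theorem removes all dependence on $q$ from this number.

**Theorem 3 (Routing).** There is an absolute constant $C$ with the following property. From a carving of a connected graph $G$ of width $w$, one can compute in polynomial time

- a tree $\tau$ on $V$ with $c(e)\le56w$ for every edge $e$ of $\tau$, and
- for every such $e$, a list of $c(e)$ walks in $G$ between the ends of $e$,

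such that all the walks together traverse each edge of $G$ at most $Cw$ times.

**Techniques.** We split $G$ recursively into connected sets with small boundary. Each set inherits requests for walks from the levels above it. Following an idea of Bojańczyk and Pilipczuk [BP16], we divide the requests between two disjoint routes whenever we can.

The new step is the choice of the split. Call a set heavy if more than two thirds of the requests are forced to visit it. We show that disjoint heavy sets line up along a path. A maximal family of minimal heavy sets then gives a chain of groups, each involving only $O(w)$ cut edges. As a result, the inherited load shrinks by a constant factor at every level, and only $O(w)$ new load is added.

#### 1.1.2 Area Laws

On a tree, $\mathcal A_G(k)=\mathcal N_G(k)$. On square grids, Ge and Eisert [GE16] showed that an area law does not guarantee a small network. We determine what happens on every bounded degree graph. Let $D_G(k)$ be the least $D$ such that $\mathcal A_G(k)\subseteq\mathcal N_G(D)$ for all $n$.

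**Theorem 4.** For every connected graph $G$ and every $k\ge2$,
$$(k^t/q)^{1/\Delta}\le D_G(k)\le k^{C\Delta(t+1)}.$$
In particular, if the degree is bounded and $k\ge q^2$, then $D_G(k)=k^{\Theta(t)}$.

When $G$ has cycles, $\mathcal N_G(k)$ need not be closed [LQY12]. Since $\mathcal A_G(k)$ is closed, Theorem 4 also shows that every limit of rank-$k$ networks is exactly a network on $G$ of rank $k^{O(\Delta t)}$.

#### 1.1.3 Hardness

Theorem 4 limits algorithms that compete with all of $\mathcal A_G(k)$. To limit all efficient algorithms we use an assumption. A random string of length $\mathrm{poly}(n)$ is *pseudorandom* if circuits of size $\mathrm{poly}(n)$ distinguish it from a uniform string with advantage only $n^{-\omega(1)}$.

**Assumption 1 (Local Generators).** There are integers $a\ge1$ and $d\ge2$ such that the following holds for every constant $\eta\in(0,1/2)$. There are maps $g_n:\{0,1\}^{n^a}\to\{0,1\}^{n^{a+1}}$, in which each output bit depends on at most $d$ input bits, such that $g_n(s)\oplus\xi$ is pseudorandom. Here $s$ is uniform and $\xi$ has independent Bernoulli$(\eta)$ entries.

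This follows from the existence of a pseudorandom generator in $\mathsf{NC}^0$ with polynomial stretch, which is a standard assumption [Gol00, JLS21]. Allowing noise also makes sparse noisy parities [ABW10] a candidate. One part of our result uses a more specific assumption.

**Assumption 2 (Random Local Functions).** There is a constant $\beta$ such that for every integer $c\ge2$, some predicate $P$ on $d\le c^\beta$ bits, with a circuit of size at most $c^\beta$, has the following property. For all but an $o(1)$ fraction of the tables $h:[n]^c\to[n]^d$, the string
$$\big(P(s_1[h_1(x)],\dots,s_d[h_d(x)])\big)_{x\in[n]^c}$$
is pseudorandom when $s_1,\dots,s_d\in\{0,1\}^n$ are uniform.

The usual candidate is the XOR-MAJ predicate with $d=O(c)$ [AL16]. Neither assumption asks for security on every expander, which is now known to fail for XOR-MAJ [HS26].

**Definition 3 (Hard Graphs).** Fix $G$. A *weak approximation algorithm* receives $k$ and a tensor $A$ with $n\le k$ and entries in $\{-1,0,1\}$. It runs in randomized time $\mathrm{poly}(k)$. With probability at least $2/3$, it outputs a description of a tensor $B$ with
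$$\|A-B\|_F\le\alpha\cdot\mathrm{OPT}_k(A)+\|A\|_F/4.$$
A description is any string from which a fixed decoder computes $B$ in time $\mathrm{poly}(k)$. The constant $\alpha\ge1$ and both polynomials may depend on $G$.

We call $G$ *$\kappa$-hard* if no such algorithm outputs at most $k^\kappa$ bits for all large $k$, and none outputs rational cores on $G$ of rank at most $k^{\kappa/\Delta}$ for all large $k$.

**Theorem 5.** In each statement, $\gamma>0$ depends only on the constants in the assumption.

1. Under Assumption 1, for every $t\ge4$ some grid of treewidth $t$ is $\gamma t$-hard.
2. Under Assumption 1, every connected graph of sufficiently large treewidth $t$ is $(\gamma\log t)$-hard.
3. Under Assumption 2, every connected graph of sufficiently large treewidth $t$ is $t^\gamma$-hard.

By part 1, under Assumption 1 and for bounded degree, the exponent of $k$ in Theorem 1 and in [MWZ22] is optimal in the worst case, up to a constant factor. The grids in part 1 have length $2^{O(t)}$. We do not prove a linear computational lower bound for every individual graph, and we do not claim that our dependence on $q/\varepsilon$ is optimal.

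**Techniques.** A local generator gives a pseudorandom function on $[n]^c$ that makes a constant number of table lookups. A fixed grid can perform these lookups with rank $n^{O(1)}$, where the exponent does not depend on $c$. An algorithm that compressed the resulting tensor would distinguish it from a random one.

### 1.2 Comparison to Prior Work

The closest work is [MWZ22], which builds on the contraction orders of Markov and Shi [MS08]. The main differences from it and from later work are as follows.

1. **The output lies on the given graph.** Caro, McHugh and Strelchuk [CMS26] convert general networks to paths and trees. They also give an agnostic quantum learner for general graphs, whose output is a circuit. The proper learners of [CC26] concern paths and trees. We know of no earlier relative error algorithm with polynomial rank on $G$ for all graphs of bounded degree and treewidth.
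2. **The lower bound does not restrict the output to trees.** It also differs from hardness of contraction. Our hard graphs are fixed, so their networks can be contracted in polynomial time.
3. **The congestion is linear.** The path systems of [BP16] also have congestion independent of $q$, but that framework gives bounds doubly exponential in $t$. For the related problem of low congestion cycle bases, Geniet and Giocanti [GG26] obtain $O(t^5)$, using a result of Miraftab, Morin and Yuditsky. Räcke [Räc08] routes a distribution over trees with expected congestion $O(\log q)$, whereas we need a single tree.

Several ingredients are standard. Rerouting of indices appears in [Han12, CMS26]. Lemma 4 analyzes the hierarchical SVD [Gra10], and gives a version of the tree guarantee of [MWZ22] with a different rank on each edge. The lower bound in Theorem 4 adapts the counting idea of [GE16]. Theorem 5 uses the construction of [GGM86] and a distinguishing argument in the style of [RR97].

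## Table of Contents for the Appendices

- Appendix A collects the known results that we use.
- Appendix B proves the routing theorem (Theorem 3).
- Appendix C gives the approximation algorithm (Theorem 1).
- Appendix D treats area laws (Theorem 4).
- Appendix E proves the hardness results and the dichotomy (Theorems 5 and 2).

## A Preliminaries

**Fact 1** ([Bie90], [BDD+16]). A tree decomposition of width $t$ can be turned, in polynomial time, into a carving of width at most $\Delta(t+1)$. A tree decomposition of width $O(t)$ can be found in time $2^{O(t)}\mathrm{poly}(q)$.

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge.

**Fact 2** ([ST93]). A graph of treewidth $t$ has a bramble whose smallest hitting set has size $t+1$.

**Fact 3** ([CC16]). For an absolute constant $\delta>0$, every graph of treewidth $t$ has a square grid minor of side $\Omega(t^\delta)$.

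**Fact 4** ([War68, PR93]). A list of $L$ real polynomials of degree at most $q$ in $N\le L$ variables takes at most $(O(qL/N))^N$ sign patterns in $\{-1,0,1\}^L$.

**Fact 5** ([MWZ22], the bicriteria algorithm for tree networks). Let $\tau$ be a tree on $V$ of maximum degree $d$. In time $O(q\cdot\mathrm{nnz}(A))+n(qr/\varepsilon)^{O(d)}$ one can find a network on $\tau$ of rank $O(qr\log q/\varepsilon)$. With probability $9/10$, its error is at most $1+\varepsilon$ times that of the best rank-$r$ network on $\tau$.

**Lemma 1 (Rerouting).** Take a network on a graph $H$, and place its cores on distinct vertices of $G$. Write the index on each edge of $H$ as a tuple of digits. Assign to each digit a walk in $G$ between the locations of its two cores. Then the same tensor is represented on $G$, and the dimension of an edge of $G$ is the product, over all traversals of that edge, of the ranges of the digits. If a vertex of $G$ receives no core, the tensor is extended by zero outside index $1$ of that mode.

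*Proof.* Give each traversal its own index. Whenever a walk passes through a vertex, multiply the core there by the indicator that the incoming and outgoing indices agree. A vertex without a core starts with the indicator of $x_v=1$. Summing over the indices along a walk identifies them, which recovers the original sum. ∎

## B Routing a Tree Through the Graph

Fix a carving $\mathcal C$ of width $w$.

### B.1 Pieces

A *slab* is a subtree $J$ of $\mathcal C$ such that at most two edges of $\mathcal C$ have exactly one end in $J$. Let $V(J)$ be the set of vertices of $G$ that lie in $J$. Then $|\partial V(J)|\le2w$.

A *piece* is the vertex set of a connected component of $G[V(J)]$, for some slab $J$. For each piece we fix one such slab, and call the edges leaving that slab the *borders* of the piece. The boundaries of the components of $G[V(J)]$ partition $\partial V(J)$, so their total size is at most $2w$. The set $V$ and all singletons are pieces. There are $O(q^2)$ slabs, so all pieces can be listed in polynomial time.

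**Lemma 2.** Let $F$ be a set of $f\ge1$ edges of $\mathcal C$. There is a partition of $V$ into pieces whose boundaries have total size at most $6fw$, such that none of them has vertices on both sides of an edge of $F$. If a piece $X$ has all its borders in $F$, then each piece of the partition is contained in $X$ or disjoint from it.

*Proof.* Let $S$ be the smallest subtree of $\mathcal C$ that contains $F$. It has at most $\max(f-2,0)$ nodes of degree three. Delete these nodes and the edges of $F$ from $\mathcal C$. At most $3f$ components remain, and they contain all the leaves of $\mathcal C$.

Every edge leaving one of these components belongs to $S$. If three edges left the same component, the median of their outer ends would lie in that component and have degree three in $S$. All such nodes were deleted, so every component is a slab. The connected components of $G[V(J)]$, over these slabs $J$, form the required partition.

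For the last claim, let $J$ be the slab of $X$. Each piece of the partition lies on one side of each border of $X$, so it is inside $V(J)$ or disjoint from it. It is also connected, so it is inside $X$ or disjoint from it. ∎

### B.2 Splitting a Piece

A *request* in a piece $X$ is an unordered pair $\{u,v\}$ of vertices of $X$, possibly equal. It asks for a walk between them in $G[X]$. A set $Y\subseteq X$ *blocks* the request if every path from $u$ to $v$ in $G[X]$ meets $Y$. This includes the case that $Y$ contains $u$ or $v$.

**Lemma 3.** Let $X$ be a piece with $|X|\ge2$, carrying a multiset of $\Lambda\ge1$ requests. In polynomial time we can partition $X$ into sets $Z_1,\dots,Z_m$, called groups, and partition each group into pieces, called parts, so that:

- (a) every part is a singleton or blocks at most $2\Lambda/3$ requests;
- (b) every group is connected, and every edge of $G[X]$ lies inside a group or joins consecutive groups;
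- (c) for each $i$, the parts $Y\subseteq Z_i$ satisfy $\sum_Y|\partial Y|\le54w$.

*Proof.* Call a piece contained in $X$ *heavy* if it blocks more than $2\Lambda/3$ requests. The piece $X$ itself is heavy. Among the inclusion-minimal heavy pieces, choose a maximal pairwise disjoint family $\mathcal M$. Every heavy piece contains a minimal one, and therefore
$$\text{every heavy piece intersects a member of }\mathcal M.\tag{1}$$

**The members of $\mathcal M$ form a path.** Define a graph $H$ on $\mathcal M$. Two members are adjacent if a path in $G[X]$ joins them and has no interior vertex in $\bigcup\mathcal M$. The graph $H$ is connected because $G[X]$ is.

Take any three members of $\mathcal M$. Each fails to block fewer than $\Lambda/3$ requests, so all three block a common request $\{u,v\}$. Contract every member of $\mathcal M$ to a vertex. Since the members are connected, our three vertices lie on every path between the images of $u$ and $v$.

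Suppose they occur in the order $M,M',M''$ on one such path. If some path from $M$ to $M''$ avoided $M'$, we could splice it in and obtain a walk from $u$ to $v$ that avoids $M'$. Hence $M'$ separates $M$ from $M''$ in the contracted graph, and so also in $H$.

Thus, among any three vertices of $H$, one separates the other two. This fails for three vertices of a cycle, and it fails for three neighbors of one vertex. So $H$ is a path $M_1,\dots,M_m$.

**The groups.** Consider a component of $G[X\setminus\bigcup\mathcal M]$. It is adjacent to at least one member of $\mathcal M$, and the members adjacent to it form a clique in $H$. So it is adjacent either to one $M_i$ only, or to exactly $M_i$ and $M_{i+1}$. In both cases assign it to $i$. Let $K_i$ be the union of the components assigned to $i$, and set $Z_i=M_i\cup K_i$. This gives (b).

**The parts.** If $M_i$ is a singleton, make it a part. Otherwise apply Lemma 2 to the borders of $M_i$, together with one edge of $\mathcal C$ that separates two vertices of $M_i$. This partitions $M_i$ into strictly smaller pieces, none of which is heavy by minimality. In either case the total boundary is at most $18w$.

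If $K_i$ is nonempty, apply Lemma 2 to the borders of $X$, $M_i$ and $M_{i+1}$, omitting $M_{i+1}$ when $i=m$. There are between one and six such edges. Let $Y$ be a resulting piece that meets $K_i$. It lies inside $X$, and it is disjoint from $M_i$ and $M_{i+1}$. It is also connected, and every neighbor of $K_i$ in $X\setminus K_i$ belongs to $M_i\cup M_{i+1}$. Hence $Y\subseteq K_i$.

These pieces therefore partition $K_i$, with total boundary at most $36w$. None of them is heavy, by (1). This proves (a) and (c). ∎

Since $X$ blocks every request, (a) implies that all parts are strictly smaller than $X$.

### B.3 The Recursion

Each piece $X$ in the recursion has a distinguished vertex $p(X)\in X$, its *port*. The *type* of a request is its pair of ends. We start with $X=V$, an arbitrary port and no requests, at depth $0$.

> **Algorithm 1: Routing inside a piece $X$.** If $|X|=1$, return. Otherwise:
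>
> 1. If the depth is divisible by five, replace each request $\{u,v\}$ by $\{u,p(X)\}$ and $\{p(X),v\}$, and discard requests with equal ends.
> 2. Split $X$ by Lemma 3. If there are no requests, use the single request $\{p(X),p(X)\}$ for this purpose. The part containing $p(X)$ keeps it as its port, and the other parts get arbitrary ports. Let $Q$ be the multigraph obtained from $G[X]$ by contracting the parts.
> 3. Form a spanning tree $\sigma$ of $Q$ from a spanning tree on the parts of each group and one edge between each two consecutive groups. For each edge $yy'$ of $\sigma$, with $y\in Y$ and $y'\in Y'$, add the edge $e=p(Y)p(Y')$ to $\tau$. All $c(e)$ walks of $e$ will cross $yy'$. Give $Y$ that many copies of $\{p(Y),y\}$, and give $Y'$ that many copies of $\{y',p(Y')\}$.
> 4. For each type of request in $X$, take two paths in $Q$ between the parts containing its ends, which share only parts that block it. Divide its copies between the two paths as evenly as possible. For each copy, give every part on its path a request between the vertices where the path enters and leaves that part.
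> 5. Recurse on the parts, and concatenate the resulting walks.

In Step 4, a path enters its first part at one end of the request and leaves its last part at the other end. The two paths exist for the following reason. Parts are connected, so a part blocks a request exactly when it lies on every corresponding path of $Q$. Between two consecutive unavoidable vertices of $Q$ there is a bridge or a 2-connected block. We use the bridge in both paths, or apply Menger's theorem inside the block.

*Proof of Theorem 3.* By induction, the edges added while processing $X$ and its descendants form a tree on $X$. So $\tau$ is a tree on $V$.

**Part 1: The cuts of $\tau$.** If the port of an ancestor of $X$ lies in $X$, then it equals $p(X)$. Hence every edge of $\tau$ that leaves $X$ is incident to $p(X)$.

Now let $e$ be created in Step 3 for $X$, and remove the corresponding edge from $\sigma$. One component of $\tau-e$ is the union of the parts on the side that does not contain $p(X)$. In particular, $c(e)$ is known when $e$ is created.

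To count the cut edges, associate a path in $\sigma$ with each edge of $G$ that has an end in $X$. For an edge of $G[X]$, take the path between the parts containing its ends. For an edge of $\partial X$, take the path from the part containing its end to the part containing $p(X)$. Then $c(e)$ is the number of these paths that use the edge of $\sigma$ corresponding to $e$.

Fix a part $Y\subseteq Z_i$. By (b) and the construction of $\sigma$, the path of an edge of $G[X]$ stays within the groups containing its ends. If this path uses an edge at $Y$, then the edge of $G[X]$ belongs to the boundary of a part of $Z_i$. By (c) there are at most $54w$ such edges, and $\partial X$ contributes at most $2w$ more. Each path uses at most two edges at $Y$. Therefore $c(e)\le56w$, and Step 3 gives $Y$ at most $112w$ requests. These have at most $|\partial Y|\le2w$ types.

**Part 2: The number of requests.** Suppose that $X$ has $\Lambda$ requests of $\theta$ types after Step 1. Let $Y$ be a part that is not a singleton, and let $\Lambda_b\le2\Lambda/3$ be the number of requests that it blocks. If $Y$ does not block a type with $\mu$ copies, it receives at most $(\mu+1)/2$ requests from that type. So the numbers $\Lambda'$ and $\theta'$ of requests and types given to $Y$ satisfy
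$$\Lambda'\le\Lambda_b+\frac{\Lambda-\Lambda_b+\theta}{2}+112w\le\frac56\Lambda+\frac\theta2+112w,\qquad\theta'\le2\theta+2w.\tag{2}$$

By induction, every end of a request in $X$ is either $p(X)$ or an end of an edge of $\partial X$. Thus $\theta\le2w$ after Step 1 at depths divisible by five. At the next four depths, $\theta$ is at most $6w$, $14w$, $30w$ and $62w$. So (2) always gives
$$\Lambda'\le\tfrac56\Lambda+143w.$$

We claim that $\Lambda\le6000w$ after Step 1 at every depth. This holds at depth $0$, and the last inequality preserves it at depths where Step 1 does nothing. Over five consecutive levels, followed by the doubling in Step 1, the count is at most
$$2\Big(\big(\tfrac56\big)^5\cdot6000w+143w\sum_{j=0}^4\big(\tfrac56\big)^j\Big)\le2(2412+514)w\le6000w.$$
This proves the claim.

**Part 3: Congestion and running time.** An edge of $G$ is placed on walks at only one piece of the recursion, namely the smallest piece containing both its ends. There it is used at most once per request in Step 4, and at most $56w$ times in Step 3. So we can take $C=6056$. The recursion has fewer than $2q$ pieces, and each takes polynomial time. ∎

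## C Approximation Algorithm for General Networks

### C.1 Trees with Unequal Ranks

To get an exponent linear in $w$, the dimension of each edge $e$ of $\tau$ must depend on $c(e)$.

**Lemma 4.** Let $\tau$ be a tree on $V$, with integers $R_e\ge r_e\ge1$ on its edges. One can compute a network $B$ on $\tau$, of dimension at most $R_e$ on each edge $e$, such that
$$\|A-B\|_F^2\le\Big(1+\sum_e\frac{r_e}{R_e+1-r_e}\Big)\|A-T\|_F^2$$
for every tensor $T$ whose matricization across each edge $e$ has rank at most $r_e$. The running time is polynomial in $\mathrm{nnz}(A)$, $n$, $q$ and $\max_v\prod_{e\ni v}R_e$.

*Proof.* Root $\tau$, and number its other vertices $1,\dots,q-1$ with children before parents. Let $X_j$ be the vertex set of the subtree at $j$. Let $r_j$ and $R_j$ be the numbers on the edge above $j$.

Set $A_0=A$. Let $W_j$ be spanned by the top $R_j$ left singular vectors of $M_{X_j}(A_{j-1})$, omitting those with singular value zero. Let $\Pi_j$ project the modes in $X_j$ orthogonally onto $W_j$. Put $A_j=\Pi_jA_{j-1}$ and $B=A_{q-1}$.

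**Structure.** We show by induction that the $\Pi_j$ commute. For $i<j$, the set $X_i$ is disjoint from $X_j$ or contained in it. The first case is immediate. In the second case, $\Pi_i$ fixes $A_{j-1}$ by the induction hypothesis. So it fixes $W_j$, and $\Pi_i\Pi_j=\Pi_j=\Pi_j\Pi_i$.

This also shows that $W_j\subseteq\mathbb R^n\otimes\bigotimes_iW_i$, where $i$ ranges over the children of $j$. The tensor $B$ lies in the corresponding space at the root. Taking coordinates in orthonormal bases of the $W_j$ gives the cores of $B$.

**Error.** The maps $\Phi_j=\Pi_1\cdots\Pi_j$, with $\Phi_0=I$, are orthogonal projections with nested ranges. Put $D_j=(\Phi_{j-1}-\Phi_j)A$ and $E_j=(\Phi_{j-1}-\Phi_j)T$. By orthogonality,
$$\|A-B\|_F^2=\sum_j\|D_j\|_F^2,\qquad\sum_j\|D_j-E_j\|_F^2\le\|A-T\|_F^2.\tag{3}$$

Each of $\Pi_1,\dots,\Pi_j$ acts on only one side of the cut $X_j$. Hence $\Phi_{j-1}T$ and $E_j=(I-\Pi_j)\Phi_{j-1}T$ both have rank at most $r_j$ across this cut.

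Let $s$ be the $(R_j+1)$-st singular value of $M_{X_j}(A_{j-1})$, or zero if there is none. It equals the spectral norm of $M_{X_j}(D_j)$. Two applications of the Eckart–Young theorem give
$$\|D_j\|_F^2\le\|D_j-E_j\|_F^2+r_js^2,$$
$$(R_j+1-r_j)s^2\le\|A_{j-1}-\Phi_{j-1}T\|_F^2\le\|A-T\|_F^2.$$
Summing over $j$ and using (3) proves the error bound.

**Running time.** For each nonzero entry of $A$ and each processed vertex $i$, take the standard basis vector given by the entry's indices on $X_i$. Store the coordinates of its projection onto $W_i$. These are computed from the coordinates stored at the children of $i$.

The matrix $M_{X_j}(A_{j-1})$ is a sum of $\mathrm{nnz}(A)$ rank one matrices. Their left factors are known explicitly in $\mathbb R^n\otimes\bigotimes_iW_i$. Their right factors are tensor products of stored vectors and standard basis vectors, so their inner products can be computed factor by factor. We can therefore form $M_{X_j}(A_{j-1})M_{X_j}(A_{j-1})^\top$ in these coordinates and diagonalize it within the stated time. The root core is a sum of $\mathrm{nnz}(A)$ tensor products of such vectors. ∎

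### C.2 The Algorithm

> **Algorithm 2: Proper approximation on $G$.**
>
> 1. Compute $\tau$ and its walks by Theorem 3. Set $b=k(1+\lceil q/\varepsilon\rceil)$.
> 2. Apply Lemma 4 with $r_e=k^{c(e)}$ and $R_e=b^{c(e)}$.
> 3. Write the index on $e$ as $c(e)$ digits in base $b$. Send one digit along each walk of $e$, using Lemma 1.

*Proof of Theorem 1.* Every $T\in\mathcal A_G(k)$ satisfies the rank conditions of Lemma 4. Since $G$ is connected, $c(e)\ge1$, and so $R_e\ge(1+q/\varepsilon)r_e$. The factor in Lemma 4 is therefore at most $1+\varepsilon$. Step 3 does not change the tensor, and it produces rank at most $b^{Cw}=(qk/\varepsilon)^{O(w)}$.

Each walk of an edge of $\tau$ at $v$ uses an edge of $G$ at $v$. Hence
$$\sum_{e\in\tau,\ e\ni v}c(e)\le C\Delta w.\tag{4}$$
So Step 2, and writing out the cores in Step 3, take time $\mathrm{poly}(\mathrm{nnz}(A),n)\cdot b^{O(\Delta w)}$.

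For the randomized variant, let $r=k^{56w}$. Applying Lemma 4 with $A=T$ and $R_e=r_e=r$ shows that every $T\in\mathcal A_G(k)$ is a rank-$r$ network on $\tau$. By (4), $\tau$ has maximum degree at most $C\Delta w$. Apply Fact 5, and send the whole index on each edge of $\tau$ along one of its walks. The rank is $(O(qr\log q/\varepsilon))^{Cw}=(qk/\varepsilon)^{O(w^2)}$, and the running time is as claimed. ∎

## D Tensors Obeying an Area Law

*Proof of Theorem 4.* **Upper bound.** By Fact 1, $G$ has a carving of width $w\le\Delta(t+1)$. Given $T\in\mathcal A_G(k)$, run Algorithm 2 with $A=T$ and with $b=k$. By Lemma 4 the output equals $T$. Its rank is at most $k^{Cw}$.

**Lower bound.** Let $U$ be a smallest hitting set of the bramble from Fact 2, so that $|U|=t+1$. We first verify the standard inequality
$$|\partial X|\ge\min(|U\cap X|,|U\setminus X|)\quad\text{for all }X\subseteq V.\tag{5}$$

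Let $S$ be the set of ends in $X$ of the edges of $\partial X$. A member of the bramble that avoids $S$ lies in $X\setminus S$ or in $V\setminus X$. No edge joins these two sets, so all such members lie on the same side $Y\in\{X,V\setminus X\}$. Then $S\cup(U\cap Y)$ is a hitting set. Since $U$ is smallest, $|\partial X|\ge|S|\ge|U\setminus Y|$, which proves (5).

Take $n=k$, and consider the tensors that vanish unless $x_v=1$ for every $v\notin U$. They form a linear space of dimension $k^{t+1}$. Each has rank at most $k^{\min(|U\cap X|,|U\setminus X|)}$ across $X$, so by (5) the space lies in $\mathcal A_G(k)$.

The set $\mathcal N_G(D)$ is the image of a polynomial map in at most $qkD^\Delta$ variables. It can contain this space only if $qkD^\Delta\ge k^{t+1}$, which is the lower bound. Finally, if $k\ge q^2$, then $k^t/q\ge k^{t/2}$. ∎

## E Hardness for Large Treewidth

### E.1 Lookup Programs

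A *lookup program* has $\rho\ge2$ registers, each holding a symbol from $[K]$. Initially the first $c$ registers hold the input $x\in[n]^c$, where $n\le K$, and the others hold $1$. Each of its $S$ steps overwrites a fixed register with an arbitrary function of at most three fixed registers. Its output is a sign determined by the final content of one fixed register. We view the outputs as a tensor in $\{\pm1\}^{[n]^c}$, extended by zeros as in Lemma 1.

**Lemma 5.** If $G$ has the $\rho\times S$ grid as a minor, then the tensor of every such program lies in $\mathcal N_G(K^{12})$. The $c$ vertices that carry its modes do not depend on the program.

*Proof.* We first build a network on the grid. The horizontal edges of row $i$ carry register $i$, and column $j$ performs step $j$.

Every vertical edge in a column carries the triple of operands of that step, and the cores require these triples to agree. The core in each operand's row checks its entry of the triple against the incoming register value. The core in the target row passes on the result of the step. All other cores pass on their register unchanged.

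In the first column, the incoming values are the inputs and the constant $1$. In the last column, the core of the output register multiplies by the output sign. For each input, exactly one assignment to the edges passes all the checks. So this network has rank $K^3$ and represents the tensor.

Now fix disjoint connected sets in $G$ that witness the minor, and place each core on a vertex of its set. Route each grid edge through the two corresponding sets and an edge between them. Every edge of $G$ is used at most four times, so Lemma 1 gives rank $K^{12}$. ∎

**Lemma 6.** Fix integers $c\ge2$, $a$, $\rho$ and $S$. Suppose that for every $\zeta>0$ and infinitely many $n$, there are jointly distributed random tensors $A,T\in\{\pm1\}^{[n]^c}$ such that:

- polynomial size circuits distinguish $A$ from a uniform sign tensor with advantage $o(1)$;
- $\Pr[A(x)\ne T(x)]\le\zeta$ for every $x$;
- $T$ always has a lookup program with $\rho$ registers, $S$ steps and $K=n^a$.

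Then every connected graph with a $\rho\times S$ grid minor is $\frac{c}{36a}$-hard.

*Proof.* Let $L=n^c$, $k=n^{12a}$ and $\kappa=c/(36a)$, so that $k^\kappa=L^{1/3}$. Suppose that a weak approximation algorithm with ratio $\alpha$ meets one of the two size bounds in Definition 3. We build a test for sign tensors. It runs the algorithm, computes $B$, and accepts if the size bound holds and $\|A-B\|_F^2\le L/4$. Since $G$ is fixed, this takes time $\mathrm{poly}(n)$.

**The test often accepts $A$.** Take $\zeta=1/(640\alpha^2)$. Then $\mathbb E\|A-T\|_F^2\le4\zeta L$. By Markov's inequality, $\|A-T\|_F\le\sqrt L/(4\alpha)$ with probability at least $0.9$. By Lemma 5, $T\in\mathcal N_G(k)$. When the algorithm also succeeds, $\|A-B\|_F\le\sqrt L/4+\sqrt L/4$. So the test accepts with probability at least $0.6$.

**The test rarely accepts a uniform tensor.** If the test accepts, the signs of $B$ agree with the input on at least $3L/4$ of the $L$ positions. For a uniform input and a fixed sign pattern, this has probability at most $e^{-L/8}$ by Hoeffding's inequality.

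It remains to count the possible sign patterns. Strings of at most $L^{1/3}$ bits give $2^{o(L)}$ patterns. A network with $D^\Delta\le L^{1/3}$ has at most $qnL^{1/3}\le qL^{5/6}$ parameters, and its entries are polynomials of degree $q$ in them. By Fact 4, such networks also give $2^{o(L)}$ patterns. By a union bound, the test accepts with probability $o(1)$.

This contradicts the first hypothesis. ∎

### E.2 Pseudorandom Tensors

*Proof of Theorem 5.* **Parts 1 and 2.** Fix $c\ge2$ and $\zeta\in(0,1)$. Take $g=g_n$ from Assumption 1 with $\eta=\zeta/d^c$. Choose $s_\varnothing\in\{0,1\}^{n^a}$ uniformly. For each word $y$ over $[n]$ of length less than $c$, define
$$(s_{y1},\dots,s_{yn})=g(s_y)\oplus\xi_y,$$
where the right side is split into $n$ blocks of length $n^a$, and the noise vectors $\xi_y$ are independent. Set $A(x)=(-1)^{s_x[1]}$ for $x\in[n]^c$. Define $T$ from the same $s_\varnothing$, with all noise set to zero.

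Replace the strings $g(s_y)\oplus\xi_y$ by uniform strings one at a time, in order of increasing length of $y$. At each replacement $s_y$ is uniform and is used nowhere else. There are polynomially many replacements, so $A$ is pseudorandom. An entry of $A$ depends on at most $1+d+\dots+d^{c-1}\le d^c$ noise bits. Hence it differs from the entry of $T$ with probability at most $\zeta$.

We now give a program for $T$. Bit $i$ of block $z$ of $g$ is a predicate $P_{z,i}$ of the seed bits at some positions $\Gamma_1(z,i),\dots,\Gamma_d(z,i)$. Besides the input registers, the program has an address register $i$ and a record register. For each $(j_1,\dots,j_c)\in[d]^c$ it does the following.

1. Set $i\leftarrow1$.
2. For $\ell=c,c-1,\dots,1$, append the truth table of $P_{x_\ell,i}$ to the record, and then set $i\leftarrow\Gamma_{j_\ell}(x_\ell,i)$.
3. Append the bit $s_\varnothing[i]$ to the record.

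The final record lists every gate and every leaf of the depth-$c$ formula for $T(x)$, so it determines $T(x)$. Its length depends only on $c$ and $d$, so it fits in one symbol of $[n^a]$ when $n$ is large. The program has $\rho=c+2$ registers and $S=(2c+2)d^c$ steps.

By Lemma 6, every connected graph with a $\rho\times S$ grid minor is $\frac{c}{36a}$-hard. The grid itself has treewidth $c+2$, which proves part 1. By Fact 3, every graph of large treewidth $t$ has such a minor with $c=\Omega(\log t)$, which proves part 2.

**Part 3.** Fix $c\ge2$, take $d$ and $P$ from Assumption 2, and let $n$ be a power of two. We define tables $h^\ell:[n]^\ell\to[n]^d$ for $0\le\ell\le c$, starting from a uniform $h^0\in[n]^d$.

For each $\ell\ge1$, each $z\in[n]$ and each of the $d\log_2n$ output bit positions, choose an independent seed $(s_1,\dots,s_d)$. Define that bit of $h^\ell(y,z)$ to be
$$P\big(s_1[h^{\ell-1}_1(y)],\dots,s_d[h^{\ell-1}_d(y)]\big).$$
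Let $A=T$ be the sign tensor given by the first bit of $h^c$.

Suppose that $h^{\ell-1}$ is replaced by a uniform table. This is a restriction of a uniform table on $[n]^c$, so with probability $1-o(1)$ it has the property in Assumption 2. A hybrid argument over the $nd\log_2n$ seeds then shows that $h^\ell$ is distinguished from a uniform table with advantage $o(1)$. Since $c$ is constant, induction on $\ell$ shows the same for $A$.

To compute one coordinate of $h^\ell$, first make $d$ lookups. The $j$-th lookup reads $x_\ell$ and $h^{\ell-1}_j$, and returns the $\log_2n$ relevant seed bits as one symbol. Then apply the circuit for $P$ bitwise to these symbols, using one step per gate. Altogether $T$ has a program with $K=n$ and with $c^{O(\beta)}$ steps and registers.

By Fact 3, a graph of large treewidth $t$ has the required grid minor for some $c=t^{\Omega(1)}$. Lemma 6 completes the proof. ∎

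*Proof of Theorem 2.* Part 1 follows from Fact 1 and Theorem 1.

For part 2, suppose that such an algorithm exists, and run it with $\varepsilon=1$ and $n\le k$. On each fixed $G\in\mathcal G$, it is a weak approximation algorithm of rank at most $k^{C_0}$ for all large $k$, where $C_0$ does not depend on $G$. Since $\mathcal G$ has bounded degree and unbounded treewidth, it contains a graph of large treewidth with $\gamma\log t\ge C_0\Delta$. This contradicts part 2 of Theorem 5. ∎

## References

- [ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
- [AL16] B. Applebaum, S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC 2016.
- [BDD+16] H. Bodlaender, P. Drange, M. Dregi, F. Fomin, D. Lokshtanov, M. Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. SIAM J. Comput., 2016.
- [Bie90] D. Bienstock. On embedding graphs in trees. J. Combin. Theory Ser. B, 1990.
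- [BP16] M. Bojańczyk, M. Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. LICS 2016.
- [CC16] C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. J. ACM, 2016.
- [CC26] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.
- [CMS26] M. Caro, N. McHugh, S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.
- [GE16] Y. Ge, J. Eisert. Area laws and efficient descriptions of quantum many-body states. New J. Phys., 2016.
- [GG26] C. Geniet, U. Giocanti. Basis number of graphs excluding minors. arXiv:2601.05195.
- [GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.
- [Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
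- [Gra10] L. Grasedyck. Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl., 2010.
- [Han12] S. Handschuh. Changing the topology of tensor networks. Preprint, 2012.
- [HS26] I. Hair, A. Sahai. Expanding codes with polynomial stretch. arXiv:2604.10479.
- [JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.
- [LQY12] J. Landsberg, Y. Qi, K. Ye. On the geometry of tensor network states. Quantum Inf. Comput., 2012.
- [MS08] I. Markov, Y. Shi. Simulating quantum computation by contracting tensor networks. SIAM J. Comput., 2008.
- [MWZ22] A. Mahankali, D. Woodruff, Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.
- [Ose11] I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.
- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
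- [Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
- [RR97] A. Razborov, S. Rudich. Natural proofs. J. Comput. System Sci., 1997.
- [ST93] P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. J. Combin. Theory Ser. B, 1993.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 1968.
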